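# FULLY DISTRIBUTED CONVEX OPTIMIZATION WITH BOUNDED LOADS: A CUBE-ROOT DEPENDENCE ON THE NUMBER OF CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a separable convex function subject to $m$ nonnegative linear constraints by $n\ge m$ anonymous nodes, each holding one variable. The network is static and synchronous, has conductance at least $\phi$, and carries $O(1)$ numbers per link per round. The nodes are given a bound $\rho\le m$ on the total share of the constraints that one node occupies in an optimal solution. We give a randomized algorithm that finds a near-optimal point with relative Euclidean infeasibility $\epsilon$ in $(m^{1/3}+\rho)/(\epsilon^2\phi)$ rounds, up to logarithmic factors. The matrix may be dense, and the objective need not be smooth or strongly convex. The bound of Mosk-Aoyama, Roughgarden, and Shah is $mR^4/(\epsilon^2\phi)$, where $R$ is a condition number; a variant of our algorithm achieves $m/(\epsilon^2\phi)$ in their gossip model. Lower bounds for short messages show that the exponent $1/3$ cannot be reduced, and that the term $\rho/(\epsilon^2\phi)$ is necessary in the worst case when it is at most of order $m$.

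**Key words.** convex optimization, distributed algorithms, sampling, communication complexity

**AMS subject classifications.** 90C25, 68W15, 68Q17

## 1. Introduction.

When the users of a large network share resources, their decisions are coupled by constraints that need not resemble the network itself. Two users may compete for a resource while having no direct link and no way to address each other. Following Mosk-Aoyama, Roughgarden, and Shah [16], we call an algorithm *fully distributed* if each node talks only to its neighbors in the communication graph and the nodes have no unique identifiers.

We consider the problem posed in [16]. Node $i$ chooses $x_i\ge0$ at a convex cost $f_i(x_i)$, and the choices must satisfy $m$ nonnegative linear constraints $Ax=b$. The usual solution gives every node a price for every constraint. This sends at least $m$ numbers to each node, although the node needs only one number in the end. We ask whether that cost is necessary.

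The answer depends on how much a single node can consume. Define the *load* of a solution as

$$\operatorname{load}(x)=\max_i\sum_{j=1}^m \frac{A_{ji}x_i}{b_j}.$$

For a feasible $x$, each term is at most $1$. The load is therefore at most the largest number of nonzeros in a column, and in particular at most $m$. It can be much smaller, since the sums being maximized have average $m/n\le 1$.

*Example 1 (many small users).* Suppose that every user draws on all $m$ resources, but at the optimum no user takes more than an $O(1/m)$ share of any of them. The matrix is dense, and the load is $O(1)$. On a network of constant conductance and at constant accuracy, our algorithm takes $m^{1/3}$ rounds up to logarithmic factors. A node of bounded degree thus finishes before it could have transmitted its column or received the price vector.

### 1.1. Related work.

The algorithm of [16] performs dual gradient ascent on a barrier problem, using the gossip summation routine of [17]. Up to logarithmic factors it takes time $mR^4/(\epsilon^2\phi)$, where $R\ge1$ measures the variation in curvature of the dual function. It guarantees $\|Ax-b\|\le\epsilon\|b\|$. Its objective error is $\epsilon\|b\|\|\lambda\|+n\theta$, where $\lambda$ is the final dual vector and $\theta$ is the barrier parameter.

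Later work improved the dependence on conditioning and accuracy. For smooth, strongly convex costs, Yarmoshik et al. [22] use $O(\sqrt{\kappa_f\kappa_A\kappa_W}\log(1/\epsilon))$ exchanges, where the three factors are condition numbers of the costs, the constraints, and the network. This is optimal in a class of first-order methods; see [21] for extensions. Each exchange, however, carries a vector in $\mathbf R^m$. For well-conditioned linear programs with a central coordinator, Ghadiri et al. [9] use about $m^{3/2}$ numbers per server, plus $m^2$ overall. These methods allow signed matrices, and they remain preferable when $\epsilon$ is very small.

Sparsity offers one way to avoid full price vectors. Alghunaim, Yuan, and Sayed [1] exploit constraints that involve few agents. One can also simulate a parallel solver for positive linear programs [2, 23, 7] by expander routing [10, 11]. A simulation of exact matrix-vector products pays for every nonzero entry, so it does not give a bound sublinear in $m$ for Example 1. Sampling matrix entries is a familiar remedy in centralized optimization [12, 6]. We know of no earlier distributed algorithm that handles dense instances such as Example 1 with $o(m)$ numbers per link.

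### 1.2. Our contribution.

On static synchronous networks, and given a bound $\rho$ on the load of an optimal solution, we replace the factor $mR^4$ of [16] by $m^{1/3}+\rho$. We keep the same feasibility guarantee, remove the term $\epsilon\|b\|\|\lambda\|$ from the objective error, and drop all smoothness assumptions. This algorithm stores forwarding tables and may use every link in each round. A variant needs neither feature and removes $R^4$ in the gossip model of [16], with no restriction on the load. We also prove that the cube root is optimal when messages have polylogarithmic length.

The exponent arises as follows. The nodes broadcast the $k$ or fewer prices that are unusually large, and each node samples about $\sqrt{m/k}$ of the others. These costs balance at $k=m^{1/3}$. The resulting estimates are coarse, and two further steps are needed to use them.

First, sampling errors are harmless only while $Ax$ has small norm. We enforce this with a monotone procedure that nearly matches the utility of an optimal solution while exceeding its resource usage, in norm, by a logarithmic factor. The procedure is in the spirit of incremental packing algorithms [2, 23], with a quadratic potential in place of an exponential one.

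Second, we combine $\epsilon^{-2}$ such responses in the manner of Blackwell approachability [4]. Reading the prices afresh each time would require $\epsilon^{-4}$ batches of samples. We instead read the residual of each dyadic block of iterations once, a device also used for noisy prefix sums [8]. The prices are weighted so that the residuals of blocks of all lengths are controlled together.

The communication subroutine is assembled from known techniques, which are credited in the appendix.

### 1.3. Organization.

Section 2 specifies the model and the result. Section 3 gives the algorithm for a fixed scaling of the objective, and section 4 analyzes it. Section 5 finds the scaling and bounds the running time. Section 6 proves the lower bounds, section 7 treats inequality constraints, and section 8 lists open questions.

## 2. Problem statement and main result.

The problem is

$$\text{(P)}\qquad \text{minimize } f(x)=\sum_{i=1}^n f_i(x_i)\quad\text{subject to } Ax=b,\ x\ge0 .$$

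Each $f_i:\mathbf R_+\to\mathbf R$ is convex and continuous. The matrix $A\in\mathbf R_+^{m\times n}$ has no zero column, $b\in\mathbf R^m_{++}$, and $m\le n$. We assume that (P) is feasible and write OPT for its value. The nodes are given a number $\rho\in[1,m]$ such that some optimal solution $x^*$ has load at most $\rho$. The choice $\rho=m$ is always valid.

The network is a fixed connected undirected graph. A doubly stochastic matrix $P$, supported on its edges and the diagonal, has conductance

$$\Phi(P)=\min_{0<|S|\le n/2}\frac1{|S|}\sum_{u\in S,\,v\notin S}P_{uv}.$$

As in [16], node $i$ knows $f_i$, its column of $A$, the vector $b$, its row of $P$, and bounds $N\ge n$ and $0<\phi\le\Phi(P)$. It has private randomness and must output $x_i$. Local computation, including one-dimensional convex minimization, is not charged. We consider two modes of communication.

- In the *link model*, a node can tell its links apart and may send $O(1)$ numbers over each link in each synchronous round.
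- In the *gossip model* of [16, 17], each node contacts one neighbor per round, chosen at random according to $P$.

Let $\epsilon\in(0,1]$ and $\theta>0$ be the tolerances. Let $\Delta$ be the largest oscillation (maximum minus minimum) of any $f_i$ on $[0,\min_j b_j/A_{ji}]$, and put

$$L=\log\frac{2N(1+\Delta/\theta)}{\epsilon\phi}.$$

The nodes obtain an adequate upper bound on $\Delta$ by spreading a maximum, rounded up to $\theta$ times a power of two. The notation $\tilde O$ hides a fixed power of $L$. An event holds *with high probability* if it fails with probability at most $e^{-cL}$, where the constant $c$ can be made as large as we wish. We take union bounds over $e^{O(L)}$ events without comment. The letter $C$ denotes a sufficiently large constant.

### 2.1. Main result.

**Theorem (informal).** *Under the assumptions above, a fully distributed algorithm finds, with probability at least $1-1/N$, a vector $x\ge 0$ such that*

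$$\|Ax-b\|\le\epsilon\|b\|\qquad\text{and}\qquad f(x)\le \mathrm{OPT}+\theta. \tag{1}$$

*It takes $\tilde O((m^{1/3}+\rho)/(\epsilon^2\phi))$ rounds in the link model and $\tilde O(m/(\epsilon^2\phi))$ time in the gossip model.*

Here $\|\cdot\|$ is the Euclidean norm. Theorem 8 gives a sharper dependence on $\phi$, and Theorems 9 and 10 give the lower bounds.

### 2.2. Preliminaries.

Let $\bar A_{ji}=A_{ji}/b_j$, and let $\bar a_i$ be column $i$ of $\bar A$. The *usage* and the *residual* of $x$ are

$$v(x)=\bar Ax,\qquad r(x)=v(x)-\mathbf 1 .$$

Let $\pi$ be the probability vector proportional to the integers $\lceil mb_j^2/\|b\|^2\rceil$. These sum to at most $2m$, so $\pi_j\ge 1/(2m)$ and $\pi_j\ge b_j^2/(2\|b\|^2)$. Write

$$\langle y,z\rangle=\sum_j\pi_jy_jz_j,\qquad \|z\|_\pi^2=\langle z,z\rangle,\qquad \omega_i=\langle\bar a_i,\mathbf 1\rangle .$$

Then $\|\mathbf 1\|_\pi=1$ and

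$$\|Ax-b\|\le\sqrt2\,\|r(x)\|_\pi\|b\|. \tag{2}$$

All iterates lie in the box

$$X=\prod_i[0,\kappa_i],\qquad \kappa_i=\min\{1/\|\bar a_i\|_\infty,\ \rho/\|\bar a_i\|_1\},$$

which contains $x^*$.

We use Bernstein's inequality in the following form. A sum of independent mean-zero variables, each bounded by $a$ in absolute value and of total variance $V$, has magnitude $O(\sqrt{VL}+aL)$ with high probability.

## 3. Algorithm description.

### 3.1. The basic algorithm.

The nodes interact through one operation, called a *probe*. Its inputs are a point $x\in X$ and an accuracy $\eta\in(0,1]$. It determines a vector $z\in\mathbf R^m$, which no single node needs to know. Every node learns $\|z\|_\pi$, and node $i$ also learns a number $g_i$. The probe *succeeds* if, for all $j$ and $i$,

$$|z_j-r_j(x)|\le\eta\,(v_j(x)+1), \tag{3}$$

$$|g_i-\langle\bar a_i,z\rangle|\le\eta\,\big\langle\bar a_i,\ |z|+\|z\|_\pi\mathbf 1\big\rangle . \tag{4}$$

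The absolute value $|z|$ is taken componentwise. Section 5 implements a probe at a cost proportional to $\eta^{-2}$.

Figure 1 shows the *response procedure*, which depends on an integer $K$. Its input is a separable utility $U(x)=\sum_iU_i(x_i)$, where $U_i$ is concave and continuous on $[0,\kappa_i]$.

> 1. Node $i$ finds a maximizer $\xi_i$ of $U_i$ and sets $x_i=\min\{\kappa_i/N,\xi_i\}$.
> 2. In phase $k=1,\dots,K$, let $\mu_k=2^{K-k}$ and repeat the following step $\lfloor\log_2N\rfloor+1$ times.
>    - Probe $x$ with $\eta=1/4$. If $\|z\|_\pi>33K$, return $x$.
>    - Node $i$ sets $p_i=g_i+(2+\|z\|_\pi)\omega_i$. It replaces $x_i$ by a maximizer of $U_i(\xi)-\mu_kp_i\xi$ over $x_i\le\xi\le\min\{2x_i,\kappa_i\}$.
> 3. Return $x$.
>
> FIG. 1. *The response procedure.*

An *inner run* has a scale $\Gamma>0$ and performs $T=2^h$ iterations, which produce points $x^1,\dots,x^T$. A *block* is $\{1,\dots,T\}$ or an interval obtained from it by repeated halving. A block $B$ is *left* if it is the first half of a larger block, and then $B'$ denotes the second half. Write $B\prec t$ if $B$ is left and $t\in B'$. Put

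$$x^B=\frac1{|B|}\sum_{t\in B}x^t,\qquad c_B=h-\log_2|B| .$$

Figure 2 shows an iteration. The run outputs the average $\bar x$ of all $T$ points.

> 1. Obtain $x^t$ from the response procedure with
> $$U_i(\xi)=-\frac{f_i(\xi)}{\Gamma}-\xi\sum_{B\prec t}c_B\,|B|\,g_i^B .$$
> 2. For each left block $B$ that ends at $t$, probe $x^B$ with $\eta=|B|^{-1/2}$. Node $i$ stores its answer as $g_i^B$.
>
> FIG. 2. *Iteration $t$ of an inner run.*

### 3.2. Choosing the parameters.

Let $K=\lceil CL\rceil$ and $W=106K$. Let $h$ be the least positive integer for which

$$\tau:=\sqrt{24h^3W^2/T}\le\epsilon/15 .$$

Then $T=\tilde O(\epsilon^{-2})$. We write the scale as $\Gamma=\gamma/(6h^3W^2)$, where $\gamma\ge\theta$ is chosen in section 5. For large $C$,

$$2^K\ge N\Delta/\Gamma+12hTN^2, \tag{5}$$

because the logarithm of the right side is $O(L+\log C)$.

## 4. Convergence analysis.

Throughout this section, all probes are assumed to succeed. We first bound the prices used in the response procedure.

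**LEMMA 1.** *In a step of the response procedure, let $v=v(x)$ and $\nu=\|v\|_\pi$. Then $\frac34\nu-\frac54\le\|z\|_\pi\le\frac54(\nu+1)$, and*

$$\tfrac12\langle\bar a_i,v\rangle\le p_i\le\langle\bar a_i,\ 2v+(2\nu+6)\mathbf 1\rangle .$$

*Proof.* By (3), we have $z\ge\frac34v-\frac54\mathbf 1$, $|z|\le\frac54(v+\mathbf 1)$, and $\|z-v\|_\pi\le1+\frac14(\nu+1)$. The bounds on $\|z\|_\pi$ follow. Also, $z-\frac14|z|=\min\{\frac34z,\frac54z\}\ge\frac12v-2\cdot\mathbf 1$. By (4),

$$\langle\bar a_i,\ z-\tfrac14|z|+2\cdot\mathbf 1\rangle\le p_i\le\langle\bar a_i,\ \tfrac54|z|+(\tfrac54\|z\|_\pi+2)\mathbf 1\rangle .$$

Substituting the preceding bounds proves the claim. □

The next lemma shows that a response is nearly as valuable as $x^*$ and has small usage.

**LEMMA 2.** *If $U$ has oscillation at most $2^K$ on $X$, then the response procedure returns $x\in X$ with*

$$\|v(x)\|_\pi+1\le W\qquad\text{and}\qquad U(x)\ge U(x^*)-W .$$

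*Proof.* A step is taken only if $\|z\|_\pi\le33K$, in which case $\nu\le46K$ by Lemma 1. A step at most doubles $v$, and initially $v\le\mathbf 1$. Hence $\nu\le92K$ at all times, which proves the first claim.

For the second claim, let $G=U(x^*)-U(x)$. Let $G_k$ and $\nu_k$ be the values of $G$ and $\nu$ at the end of phase $k$, with $k=0$ referring to the initial point. We show that

$$G_k\le\mu_k(4\nu_k+6). \tag{6}$$

For $k=0$, with $\mu_0=2^K$, this follows from the hypothesis.

Let $k\ge1$. Initially $x_i$ maximizes $U_i$ on $[0,x_i]$. Since prices are nonnegative, each step preserves this property and does not decrease $U_i(x_i)$. A node that starts at $\xi_i$ therefore contributes at most zero to $G_k$. Any other node starts at $\kappa_i/N$, so it cannot double in every step of phase $k$. Consider a step of this phase in which it moves to some $x_i'<2x_i$.

If $x_i^*\le x_i'$, then $U_i(x_i^*)\le U_i(x_i')$. Otherwise $x_i'$ is not the right endpoint of its search interval, and concavity gives

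$$U_i(x_i^*)-U_i(x_i')\le\mu_kp_i(x_i^*-x_i').$$

In both cases the node contributes at most $\mu_kp_ix_i^*$ to $G_k$. Usage never decreases, so the upper bound on $p_i$ in Lemma 1 remains valid with the usage $v$ at the end of the phase. Summing over $i$ and using $\bar Ax^*=\mathbf 1$ and $\langle\mathbf 1,v\rangle\le\nu_k$ proves (6).

Next, suppose that a step of phase $k$ changes the usage from $v$ to $v'$. Since $v\le v'\le2v$, the utility increases by at least

$$\mu_k\sum_ip_i(x_i'-x_i)\ge\frac{\mu_k}2\langle v,v'-v\rangle\ge\frac{\mu_k}6\big(\|v'\|_\pi^2-\|v\|_\pi^2\big).$$

Together with (6) for $k-1$, this shows that at any time in phase $k$,

$$G\le\mu_k\Big(8\nu_{k-1}+12-\tfrac16(\nu^2-\nu_{k-1}^2)\Big).$$

Thus $G>0$ implies $\nu\le\nu_{k-1}+24$. Because $G$ never increases, $G>0$ implies $\nu\le24K+1$.

If the procedure returns early, then $\nu>24K+1$ by Lemma 1, and so $G\le0$. Otherwise either $G_K\le0$, or (6) gives $G_K\le4(24K+1)+6\le W$. □

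The hypothesis of Lemma 2 holds in every iteration. Indeed, $v(x)\le N\mathbf 1$ on $X$, so any probe has $|z|\le4N\mathbf 1$ and $|g_i|\le12N\omega_i$. Since $\kappa_i\omega_i\le1$, we get $\sum_i\kappa_i|g_i|\le12N^2$. Since $\sum_{B\prec t}|B|\le T$, the oscillation of $U$ is at most the right side of (5). By convexity, the bound $\|v\|_\pi+1\le W$ also holds at every average $x^B$.

Define $S_B=\sum_{t\in B}r(x^t)=|B|\,r(x^B)$. The stored answers approximate the inner products between the residuals of adjacent blocks.

**LEMMA 3.** *For every left block $B$,*

$$\Big||B|^2(g^B)^T(x^{B'}-x^*)-\langle S_B,S_{B'}\rangle\Big|\le E_B,$$

*where $E_B=W\sqrt{|B|}\,\big(2\|S_B\|_\pi+\|S_{B'}\|_\pi\big)+2W^2|B|$.*

*Proof.* Let $z$ be the vector of the probe of $x^B$. Write $r=r(x^B)$, $r'=r(x^{B'})$, and $\eta=|B|^{-1/2}$. By (3), $\|z-r\|_\pi\le\eta W$. Since $\bar A(x^{B'}-x^*)=r'$, inequality (4) gives

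$$\big|(g^B)^T(x^{B'}-x^*)-\langle z,r'\rangle\big|\le\eta\big\langle v(x^{B'})+\mathbf 1,\ |z|+\|z\|_\pi\mathbf 1\big\rangle\le2\eta W(\|r\|_\pi+\eta W).$$

Moreover, $|\langle z-r,r'\rangle|\le\eta W\|r'\|_\pi$. Add these bounds and multiply by $|B|^2$. □

**THEOREM 4.** *The output of an inner run with parameter $\gamma\ge\theta$ satisfies*

$$f(\bar x)\le\mathrm{OPT}+\gamma\left(1-\frac{\|r(\bar x)\|_\pi^2}{\tau^2}\right).$$

*Proof.* Let $\Psi=\sum_B\|S_B\|_\pi^2$, where the sum is over all blocks. Expand each term by repeated halving. The pair $(B,B')$ occurs in the expansions of exactly $c_B$ blocks, so

$$\Psi=(h+1)\sum_t\|r(x^t)\|_\pi^2+2\sum_{B\text{ left}}c_B\langle S_B,S_{B'}\rangle . \tag{7}$$

The first term is at most $(h+1)TW^2$. To bound the second, apply Lemma 2 in iteration $t$:

$$\frac{f(x^t)-\mathrm{OPT}}\Gamma+\sum_{B\prec t}c_B|B|\,(g^B)^T(x^t-x^*)\le W .$$

Sum over $t$, and use the convexity of $f$ and Lemma 3, to obtain

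$$\sum_{B\text{ left}}c_B\langle S_B,S_{B'}\rangle\le TW-\frac T\Gamma\big(f(\bar x)-\mathrm{OPT}\big)+h\sum_{B\text{ left}}E_B . \tag{8}$$

The arithmetic-geometric mean inequality gives

$$2hE_B\le\tfrac12\|S_B\|_\pi^2+\tfrac12\|S_{B'}\|_\pi^2+14h^2W^2|B| .$$

The left blocks have total length $hT/2$, so $2h\sum E_B\le\frac12\Psi+7h^3W^2T$. Combining this with (7) and (8) yields

$$\frac\Psi2+\frac{2T}\Gamma\big(f(\bar x)-\mathrm{OPT}\big)\le12h^3W^2T .$$

Finally, $\Psi\ge T^2\|r(\bar x)\|_\pi^2$. Divide by $12h^3W^2T$ and substitute the definitions of $\tau$ and $\gamma$. □

## 5. Setting parameters.

By Theorem 4, a run with a large residual has objective value below OPT. The outer loop uses this surplus to cancel the objective error of the following run.

It performs inner runs with $\gamma=\theta,2\theta,4\theta,\dots$. After each run it probes $\bar x$ with $\eta=\tau/W$ and records $e=\|z\|_\pi$. It stops at the first run with $e\le4\tau$. If this is the initial run, it returns $\bar x$. Otherwise, let $\bar x'$ and $e'$ belong to the preceding run. The loop returns

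$$\alpha\bar x'+(1-\alpha)\bar x,\qquad \alpha=4\tau/e' .$$

**LEMMA 5.** *If all probes succeed, the returned point satisfies (1). The sum of $\eta^{-2}$ over all probes is $\tilde O(\epsilon^{-2})$.*

*Proof.* By (3), $e$ is within $\tau$ of $\|r(\bar x)\|_\pi$. Since $f\ge\mathrm{OPT}-N\Delta$ on $X$, Theorem 4 gives $\|r(\bar x)\|_\pi\le\sqrt2\tau$ once $\gamma\ge N\Delta$. Hence there are $O(L)$ runs. In each run, the sum of $\eta^{-2}$ is $O(TKL)$ for the responses, $hT/2$ for the blocks, and at most $T$ for the final probe.

The last run has $\|r(\bar x)\|_\pi\le5\tau$ and $f(\bar x)\le\mathrm{OPT}+\gamma$. If $\gamma=\theta$, then (2) completes the proof. Otherwise $e'>4\tau$, so $\frac34e'\le\|r(\bar x')\|_\pi\le\frac54e'$. It follows that

$$\alpha\|r(\bar x')\|_\pi\le5\tau,\qquad \alpha\|r(\bar x')\|_\pi^2\ge9\tau^2 .$$

The returned point $x$ thus has $\|r(x)\|_\pi\le10\tau\le\epsilon/\sqrt2$. By convexity and Theorem 4,

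$$f(x)-\mathrm{OPT}\le\frac{\alpha\gamma}2\left(1-\frac{\|r(\bar x')\|_\pi^2}{\tau^2}\right)+(1-\alpha)\gamma\le\gamma-\frac92\gamma<0 .\qquad□$$

It remains to implement a probe. Fix $\delta\in(0,1)$; hidden constants and powers of $L$ may now depend on $\delta$. The appendix proves the following proposition.

**PROPOSITION 6.** *In the link model, $\tilde O(m^\delta/\phi)$ rounds of preprocessing produce, with high probability, a spanning tree of depth $\tilde O(1/\phi)$ and an owner node for each index $j\in\{1,\dots,m\}$. Each operation below is then performed exactly, with high probability, in $\tilde O((s+m^\delta)/\phi)$ rounds, provided that its indices are independent of the preprocessing.*

- *Collect: each node submits at most $s$ pairs $(j,y)$, and the owner of $j$ learns the sum of the values submitted for $j$.*
- *Look up: each node names at most $s$ indices and learns the values that their owners store for them.*

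We analyze the algorithm with ideal versions of these operations. The indices are then independent of the preprocessing. The actual execution agrees with the ideal one until an operation fails, so the proviso causes no difficulty.

**LEMMA 7.** *After this preprocessing, a probe can be made to succeed with high probability in*

$$\tilde O\left(\frac1{\eta^2}\left(\frac{m^{1/3}}{\phi^{2/3}}+\frac{\rho+m^\delta}\phi\right)\right)$$

*rounds.*

*Proof.* Let $\sigma=\lceil CL/\eta^2\rceil$. Node $i$ rounds each number $\sigma\bar A_{ji}x_i$ to an adjacent integer, independently and without bias. It submits the nonzero results to a collect operation. Their expected number is at most $\sigma\rho$, so their number is $O(\sigma\rho)$ with high probability. The owner of $j$ divides its sum by $\sigma$ and subtracts $1$ to obtain $z_j$. The sum has variance at most $\sigma v_j(x)$, and Bernstein's inequality gives (3).

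The owners add up $\|z\|_\pi^2$ over the tree. Let $k=\lceil m^{1/3}\phi^{-2/3}\rceil$, and call $j$ *heavy* if $\pi_jz_j^2>\|z\|_\pi^2/k$. There are fewer than $k$ heavy indices. Pipelining over the tree delivers all heavy pairs $(j,z_j)$ to all nodes in $\tilde O(k+1/\phi)$ rounds. Each node then computes the heavy part of $\langle\bar a_i,z\rangle$ exactly. Since $\pi_j\ge1/(2m)$, every other index satisfies

$$|z_j|\le Y:=\|z\|_\pi\sqrt{2m/k}.$$

Node $i$ draws $s=\lceil CL\eta^{-2}\sqrt{2m/k}\,\rceil$ independent indices with probabilities $\pi_j\bar A_{ji}/\omega_i$ and looks them up. It estimates the remaining part of $\langle\bar a_i,z\rangle$ by the sample mean of $\omega_iz_j$, counting heavy indices as zero. Each sample has magnitude at most $\omega_iY$ and second moment at most $\omega_iY\langle\bar a_i,|z|\rangle$. With high probability, the error is therefore

$$O\left(\sqrt{\frac{L\omega_iY\langle\bar a_i,|z|\rangle}{s}}+\frac{L\omega_iY}s\right).$$

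As $LY/s\le\eta^2\|z\|_\pi/C$, this proves (4). The running time follows from Proposition 6 and the inequality $\sqrt{m/k}/\phi\le m^{1/3}\phi^{-2/3}$. □

**THEOREM 8.** *Under the assumptions of section 2, there are fully distributed algorithms that return $x\ge0$ satisfying (1) with probability at least $1-1/N$, within the following bounds.*

*(a) In the link model, for each fixed $\delta\in(0,1)$, the number of rounds is*

$$\tilde O\left(\frac1{\epsilon^2}\left(\frac{m^{1/3}}{\phi^{2/3}}+\frac{\rho+m^\delta}\phi\right)\right).$$

*(b) In the gossip model, with no restriction on the load, the time is $\tilde O(m/(\epsilon^2\phi))$.*

*Proof.* Part (a) combines Lemmas 5 and 7.

For part (b), take $\rho=m$. The routine of [17], restated in [16, section 3.1 and Theorem 11], gives all nodes a common estimate of a sum of nonnegative numbers. With high probability the estimate is within a factor $1\pm\eta$, and the time is $\tilde O(\eta^{-2}/\phi)$. Applying it to each $v_j(x)$ gives all nodes the same vector $z$ satisfying (3). They compute $\|z\|_\pi$ and $g_i=\langle\bar a_i,z\rangle$ locally. Now apply Lemma 5. □

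Taking $\delta=1/3$ gives the bound stated in section 2.1.

## 6. Lower bounds.

In this section a message has at most $w$ bits. The nodes may have identifiers, know the network, and share random bits. We require only that, on feasible instances with the stated load, they return $x\ge0$ with $\|Ax-b\|\le\epsilon\|b\|$ with probability at least $1-1/n$. The objective plays no role.

This model includes our algorithm with $w=O(L)$. Its preprocessing does not depend on $A$, $b$, or $f$, except through $m$ and $L$, and can be simulated locally by nodes that know the network and share randomness. All later messages can be encoded as integers of $O(L)$ bits.

Both proofs use the same type of network. Its *core* is a bounded-degree expander that holds the slack variables. The other variables lie on paths of $\ell$ nodes, each attached by one link to a different core node. All edges have the same constant weight in $P$. If a cut has $k$ edges, then one side contains $O(k)$ core nodes and hence $O(k\ell)$ nodes in all. Cutting off one path shows that this estimate is tight. We may therefore take $\phi=\Phi(P)=\Theta(1/\ell)$.

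**THEOREM 9.** *There are constants $\epsilon_0>0$ and $C$ with the following property. Let $\ell\ge C$ be even, and let $s\ge C\log\ell$ be an integer. There is a family of instances with $m,n=\Theta(\ell s^3)$, $\phi=\Theta(1/\ell)$, and load at most $3$ on which accuracy $\epsilon\le\epsilon_0$ requires*

$$\Omega(\ell s/w)=\Omega\big(m^{1/3}\phi^{-2/3}/w\big)$$

*rounds.*

*Proof.* Let $M=\ell s^3$, and use $s^3$ paths. Choose a uniformly random set $Q\subset\{1,\dots,M\}$ of size $\ell s$. The nodes of a path receive pairwise disjoint sets $S_i\subset\{1,\dots,M\}$ of size $s$. Half of these sets, called *bad*, meet $Q$ in exactly one element. The others, called *good*, avoid $Q$. Given $Q$, the paths receive independent, uniformly random configurations of this kind. With slack variables $y_j$ and $y_i'$, the constraints are

$$\frac1s\sum_{i:\,j\in S_i}x_i+y_j=1,\qquad x_i+y_i'=1,\qquad \frac2{\sqrt\ell}\sum_{i\in\text{path}}x_i=\sqrt\ell ,$$

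for each $j\le M$, each path node $i$, and each path, respectively. Thus $\|b\|^2=3M$, $m\le n=3M$, and every feasible point has load at most $3$.

The number of good sets containing a given $j\notin Q$ is binomial with mean at most $0.6s$. With probability at least $0.99$, all these numbers are below $s$. The instance is then feasible, with $x_i=1$ on good nodes and $x_i=0$ on bad nodes.

We claim that an accurate output identifies most of the bad nodes. Let $Z=\sum_{i\text{ bad}}x_i$. Apply the Cauchy–Schwarz inequality to the rows indexed by $Q$, to the rows of the second type, and to those of the third type. This gives

$$Z\le\frac Ms+\sqrt3\epsilon M,\qquad \sum_i(x_i-1)_+\le\sqrt3\epsilon M,\qquad \Big|\sum_ix_i-\frac M2\Big|\le\frac{\sqrt3}2\epsilon M ,$$

where the sums are over path nodes. Hence $\sum_{i\text{ good}}(1-x_i)_+\le Z+\frac32\sqrt3\epsilon M$. Declaring a node bad when $x_i<1/2$ therefore misclassifies at most $\zeta M$ nodes, where $\zeta=4/s+13\epsilon$.

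We now reduce from set disjointness, using the symmetrization method of [18]. Suppose that Alice and Bob hold subsets of a universe of size $u$ that share at most one element. Deciding whether they intersect, with error at most $1/3$, requires $\Omega(u)$ bits [19]. Take $u=(\ell/2+1)s$, and split the universe into pieces of size $s$.

For each piece, Alice pads her elements in it to a set of size $s$. Call these her *input sets*. She also takes $\ell/2-1$ fixed sets of size $s$ outside the universe, and Bob adds one element of each to his set. Bob then pads his set to size $\ell s$ and calls it $Q$. All padding comes from disjoint reserved pools. Using shared randomness, they permute $\{1,\dots,M\}$, select a random path, and place Alice's sets on it in random order. Bob samples the other paths given $Q$.

They simulate $t$ rounds of the algorithm with $O(wt)$ bits. Alice then lists the input sets whose nodes output less than $1/2$. If there are at most $100\zeta\ell+1$ of them, she sends her original input on the corresponding pieces. Bob reports an intersection only if he sees one, so he never errs on disjoint inputs.

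Suppose that the inputs intersect. The simulated instance then has exactly the distribution above. By symmetry, given the instance, the node holding the intersection is uniform among its $M/2$ bad nodes. Conditional on an accurate output, this node is misclassified with probability at most $2\zeta$. By Markov's inequality, Alice's path has more than $100\zeta\ell$ misclassified nodes with probability at most $0.01$. For small $\zeta$, the protocol is thus correct with probability at least $2/3$. Consequently,

$$O(wt)+\ell+(100\zeta\ell+1)s=\Omega(\ell s).$$

Taking $\epsilon_0$ small and $C$ large gives $wt=\Omega(\ell s)$. □

For a small constant $\epsilon$, constant $\rho\ge3$, and $\phi\ge m^{3\delta-1}$, Theorem 8(a) matches this bound up to a power of $L$. The next argument, which is related to the bounds for approximate counting in [20], accounts for the load term.

**THEOREM 10.** *Let $\ell\ge100$ and $\rho\ge2$ be integers, let $\epsilon\le1/25$, and put $q=\lfloor1/(600\epsilon^2)\rfloor$. For every positive multiple $M$ of $\ell\rho q$, there is a family of instances with $m=n=\Theta(M)$, $\phi=\Theta(1/\ell)$, and load at most $\rho$ on which accuracy $\epsilon$ requires $\Omega(\rho/(\epsilon^2\phi w))$ rounds.*

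*Proof.* Divide $\{1,\dots,M\}$ into segments of length $u=\ell\rho q$, and assign $q$ paths to each segment. Each path divides its segment equally among its nodes. Node $i$ receives an independent fair bit $\xi_{ji}$ for each of its $\rho q$ indices; all other $\xi_{ji}$ are zero. The constraints are

$$\frac1{2q}\sum_i\xi_{ji}x_i+y_j=1\quad(j\le M),\qquad \sqrt\rho\,x_i=\sqrt\rho\quad(i\text{ on a path}).$$

Then $\|b\|^2=2M$. The unique feasible point $(\mathbf 1,y^*)$ has load at most $1+\rho/2\le\rho$.

The matrix $(\xi_{ji}/(2q))$ has row sums at most $1/2$ and column sums at most $\rho/2$, so its norm is at most $\sqrt\rho/2$. An accurate output has $\|x-\mathbf 1\|\le\epsilon\sqrt{2M/\rho}$, and therefore $\|y-y^*\|\le\frac32\epsilon\sqrt{2M}$. Clip each $y_j$ to $[0,1]$. Allowing for failure with probability $1/n$, and using $M/q\ge200$, we obtain

$$\mathbf E\|y-y^*\|^2\le4.5\epsilon^2M+1<\frac M{64q}. \tag{9}$$

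Fix the algorithm's random bits so that (9) still holds. Let $\Pi$ be the transcript on all attaching links; it determines $y$. Consistency with $\Pi$ is a separate condition on the input of each path, so these inputs remain independent given $\Pi$.

Suppose that the number $t$ of rounds satisfies $2t(w+1)\le u/2$. Given the inputs of all other paths, $\Pi$ is determined by the transcript on one path's link. The $u$ bits of that path therefore have entropy at least $u/2$ given $\Pi$. The entropy of a bit is at most twice its standard deviation. By subadditivity and Jensen's inequality, the bits have average conditional variance at least $1/16$. The bits in one constraint come from different paths, so

$$\mathbf E\|y-y^*\|^2\ge\frac1{4q^2}\sum_{j,i}\mathbf E\operatorname{Var}(\xi_{ji}\mid\Pi)\ge\frac M{64q}.$$

This contradicts (9). Hence $t=\Omega(u/w)$. □

## 7. Extension to linear inequalities.

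For constraints $Ax\le b$, write $\bar Ax+y=\mathbf 1$ with slack variables $y_j\ge0$ of zero cost. Each has load at most $1$. Lemmas 1–5 and Theorem 4 apply with $2N$ in place of $N$, since they do not depend on where a variable is stored.

In the link model, the owner of $j$ maintains $y_j$, adds its contribution locally, and reads $z_j$ directly. In the gossip model, every node maintains all slack variables under a common tie-breaking rule. Neither arrangement needs additional messages. Theorem 8 therefore holds with the feasibility guarantee $\|(Ax-b)_+\|\le\epsilon\|b\|$. In contrast to [16], no penalty on the slack variables is needed, so the objective guarantee is unchanged.

## 8. Discussion.

When loads are small and the network is well connected, a node can find its decision variable to moderate accuracy after seeing only a small fraction of the prices. At constant load and accuracy, and for $\phi\ge m^{-1+\Omega(1)}$, the worst-case cost is $m^{1/3}\phi^{-2/3}$ rounds up to logarithmic factors.

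Three questions remain open. We have not shown that the factor $\epsilon^{-2}$ is necessary in the cube-root term. The load bound is an input, and we do not know how to adapt to the best value automatically. Finally, the sublinear bound relies on stored routes, and the best dependence on $m$ in the gossip model is not determined here.

## Appendix. Description of the routing subroutine.

We prove Proposition 6. The construction adapts the hierarchy of random cells of Ghaffari, Kuhn, and Su [10]. Its first level needs a walk that mixes in $\tilde O(1/\phi)$ steps. Such walks exist by [5]. We build one using the cut-matching argument of Khandekar, Rao, and Vazirani [13], with flows computed by accelerated gradient descent, as in [14]. Auxiliary notation in this appendix is local.

Replace $P$ by $(P+P^T)/2$, which has the same conductance. A set $S$ of at most $n/2$ nodes has at least $\phi|S|$ outside neighbors, so the diameter is $O(\phi^{-1}\log N)$. The nodes flood the minimum of random $O(L)$-bit integers, and each remembers a link on which the winning value first arrived. With high probability this gives the required tree. Sums and maxima now take $\tilde O(1/\phi)$ rounds. So does a median, by selection with random pivots.

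We use two published results.

1. *Short flow paths* [15]. Since the capacities $P_e$ sum to at most $1$ at each node and have conductance at least $\phi$, there is an integer $\Lambda=O(\phi^{-1}\log N)$ with the following property. One can simultaneously send $1/n$ units between all ordered pairs of nodes, on paths of at most $\Lambda$ edges, with total flow at most $\Lambda P_e$ on each edge $e$.
2. *Accelerated proximal gradient* [3]. For the sum of a closed convex function and a convex function with $2$-Lipschitz gradient, $t$ iterations give objective error at most $4D_0^2/t^2$. Here $D_0$ is the initial distance to a minimizer.

**LEMMA 11.** *Suppose that node $u$ holds $y_u$. In $\tilde O(1/\phi)$ rounds, the nodes can set up implicit symmetric weights $\mu_{uv}\ge0$, with row sums at most $1$, such that*

$$\sum_{u<v}\mu_{uv}(y_u-y_v)^2=\Omega\Big(\min_c\|y-c\mathbf 1\|^2/L\Big). \tag{10}$$

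*Let $H=I-\mathcal L/2$, where $\mathcal L$ is the Laplacian of $\mu$. The nodes can multiply a vector by $H$ in $O(\Lambda)$ rounds. A token can make a transition of $H$ in $O(\Lambda)$ hops. If one token starts at each node, the expected number of hops leaving any given node is $O(\Lambda)$.*

*Proof.* Shift $y$ to have median zero, and change its sign if necessary so that the positive entries carry at least half of $\|y\|^2$. If $y=0$, take $\mu=0$. Otherwise let $S(\zeta)=\{u:y_u\ge\zeta\}$. Among the thresholds $\zeta=2^{-k}\max_uy_u$, $k\ge0$, choose one maximizing $\zeta^2|S(\zeta)|$. Only $k\le\log_2N$ need be examined. With $S=S(\zeta)$, we have

$$|S(\zeta/2)|\le4|S|,\qquad \|y\|^2=O(L\zeta^2|S|).$$

Let $Z=\{u:y_u\le0\}$ and $d=\frac12(\mathbf 1_S-\frac{|S|}{|Z|}\mathbf 1_Z)$. Then $\|d\|_\infty\le1/2$ and $\|d\|_1=|S|$. For a flow $J$, let $\operatorname{div}J$ be outflow minus inflow. Consider the problem

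$$\text{minimize}\quad\tfrac12\|\operatorname{div}J-d\|^2+\frac{10^{-4}}\Lambda\|J\|_1\quad\text{subject to}\quad|J_e|\le\Lambda P_e .$$

In the routing of [15], multiply the flow from each source $u$ by $d_u$ and add the results. This gives a feasible flow with divergence $d$ and $\ell_1$-norm at most $\Lambda|S|$. Hence the optimum is at most $10^{-4}|S|$, and every minimizer satisfies $\sum_eJ_e^2/P_e\le\Lambda\|J\|_1\le\Lambda^2|S|$.

By the Cauchy–Schwarz inequality, $\|\operatorname{div}J\|^2\le2\sum_eJ_e^2/P_e$. We may therefore apply [3] in the norm $(\sum_eJ_e^2/P_e)^{1/2}$, starting from zero. An iteration takes one round, because the endpoints of an edge need only exchange their residuals. After $200\Lambda$ iterations the objective is at most $2\cdot10^{-4}|S|$. With $q=\operatorname{div}J$, this gives

$$\|q-d\|\le0.02\sqrt{|S|},\qquad\|J\|_1\le2\Lambda|S| . \tag{11}$$

Orient the edges along $J$, and let $\Theta_u\le\Lambda$ be the larger of the inflow and the outflow at $u$. A walk at $u$ follows an outgoing edge $e$ with probability $|J_e|/\Theta_u$ and otherwise stops. Start mass $q_u^+$ at each $u$. The expected visit counts form the least nonnegative solution of a linear system that $\Theta$ also solves, so they are at most $\Theta$. Thus the walks stop almost surely, at most $q_v^-$ mass stops at $v$, and their total mass-weighted length is at most $\|J\|_1$. A walk $u_0,\dots,u_k$ has mass

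$$q_{u_0}^+\,q_{u_k}^-\prod_{i=1}^k|J_{u_{i-1}u_i}|\Big/\prod_{i=0}^k\Theta_{u_i}.$$

The same construction for $-J$ gives this mass to the reversed walk.

Let $a_u=1/\max\{1,|q_u|\}$. For $q_u>0>q_v$, define $\mu_{uv}=\mu_{vu}$ as $a_ua_v$ times the mass of walks from $u$ to $v$ of length at most $100\Lambda$. All other weights are zero. Row $u$ sums to at most $a_u|q_u|\le1$.

By (11), at least $0.48|S|$ mass starts in $S$. At most $0.04|S|$ stops in $S(\zeta/2)$, where $d\ge0$. At most $0.02|S|$ follows walks that are too long. The factors $a_u$ remove at most

$$\sum_u(|q_u|-1)_+\le\tfrac12\|q-d\|^2\le0.0002|S| .$$

So weight at least $0.4|S|$ joins nodes whose values differ by at least $\zeta/2$. This proves (10).

To make a transition, a token at $u$ begins a walk with probability $a_u|q_u|/2$, along $J$ or $-J$ according to the sign of $q_u$. If it stops at $v$ within $100\Lambda$ hops, it stays there with probability $a_v$. In all other cases it retraces its route. The traffic bound follows from $\Theta\le\Lambda$. Multiplication by $H$ is an expectation over these walks, computed by $100\Lambda$ rounds of backward induction. □

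**LEMMA 12.** *After $\tilde O(1/\phi)$ rounds of preprocessing, the following holds with high probability. Every node can release $\sigma\ge1$ tokens whose destinations are independent, with each destination having probability between $1/(2n)$ and $3/(2n)$. With high probability, all tokens arrive within $\tilde O(\sigma/\phi)$ rounds.*

*Proof.* Given $H_1,\dots,H_t$, the nodes draw a standard Gaussian vector $\xi$ and compute $y=H_t\cdots H_1\xi$. Lemma 11 then gives $H_{t+1}$. Let $F=H_t\cdots H_1-\mathbf 1\mathbf 1^T/n$, with rows $F_u$. Since $0\preceq H_{t+1}\preceq I$, we have $H_{t+1}^2\preceq H_{t+1}$, and hence

$$\|F\|_{\mathrm F}^2-\|H_{t+1}F\|_{\mathrm F}^2\ge\tfrac12\sum_{u<v}\mu_{uv}\|F_u-F_v\|^2 .$$

With high probability, $(y_u-y_v)^2=O(L)\|F_u-F_v\|^2$ for all pairs. By the Paley–Zygmund inequality, with probability at least $1/12$,

$$\min_c\|y-c\mathbf 1\|^2=\|F\xi\|^2\ge\tfrac12\|F\|_{\mathrm F}^2 .$$

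By (10), each stage thus reduces $\|F\|_{\mathrm F}^2$ by a factor $1-\Omega(L^{-2})$ with constant probability, and no stage increases it. After $O(L^3)$ stages, $\|F\|_{\mathrm F}\le1/(2n)$ with high probability. A token that makes the transitions $H_1,H_2,\dots$ in order then has the required distribution.

For each transition, a token waits a uniformly random number of time slots between $1$ and $\Lambda$ and then makes one hop per slot. The matrices are doubly stochastic, so a transition begins with $\sigma$ tokens per node in expectation. The number of tokens leaving a given node in a given slot is a sum of independent indicators with mean $O(\sigma)$. Slots of $O(\sigma+L)$ rounds therefore suffice with high probability. □

A token is recognized on a link by the round in which it crossed, so retracing needs no identifiers. By recording the schedule, the nodes can also replay it in either direction. Each route thus becomes a two-way *channel*, and sending one message through every channel takes as long as opening them did. We analyze tokens as though they always arrive; the actual execution agrees with this one with high probability.

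*Proof of Proposition 6.* Let $D=\lceil2/\delta\rceil$, and let $\beta$ be the largest power of two with $\beta^{D+1}\le m$. Then $\beta^2\le m^\delta$. If $\beta<CL$, then $m=\tilde O(1)$, and the root of the tree can own all indices. Assume that $\beta\ge CL$.

Each node draws a label of $D$ random digits from $\{1,\dots,\beta\}$. For a prefix $p$ of length $t$, the *level-$t$ cell* $V_p$ consists of the nodes whose labels begin with $p$. Since $n\ge m$, all these cells have size $\Theta(n/\beta^t)$ with high probability. Call a distribution *nearly uniform* if its probabilities are within a constant factor of uniform.

We claim that, for $0\le t\le D$, every node can open $\tilde O(\beta)$ channels to independent, nearly uniform members of its level-$t$ cell in $\tilde O(\beta/\phi)$ rounds. Lemma 12 is the case $t=0$.

Given the claim for $t<D$, each $u\in V_p$ opens $C\beta L$ channels. For each digit $c$, it keeps the first one that ends in $V_{pc}$ and calls it $\psi_t(u,c)$. With high probability, all these channels exist and every member of $V_{pc}$ is the endpoint of $\Theta(\beta)$ of them. To sample from $V_{pc}$, a member of that cell draws a fresh level-$t$ sample $u$ and continues through $\psi_t(u,c)$. The endpoint is nearly uniform. Each stored channel receives $\tilde O(1)$ tokens in expectation, and hence with high probability. This proves the claim for $t+1$.

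Next, each node opens $CL$ channels within its level-$D$ cell $V_p$. These connect the cell with diameter $O(L)$. To see this, grow a set $I$ from one member, adding in step $k$ the members whose $k$th channel ends in $I$. Each outsider joins independently with probability $\Omega(|I|/|V_p|)$. Until $I$ contains half the cell, it grows by a constant factor with constant probability in each step. Afterward, each outsider joins with constant probability in each step. So $O(L)$ steps suffice with high probability. Flooding a random minimum now gives each cell a rooted tree of channels of depth $O(L)$.

The root of the global tree broadcasts independent hash functions $\chi_1,\dots,\chi_D:\{1,\dots,m\}\to\{1,\dots,\beta\}$. Each is $k$-wise independent for $k=\lceil CL\rceil$ and is specified by a random polynomial over a binary field. The owner of $j$ is the root of the cell labeled $(\chi_1(j),\dots,\chi_D(j))$. By its $k$th factorial moment, a sum of $k$-wise independent indicators with mean $a$ exceeds $2a+k$ with probability at most $2^{-k}$. In particular, each root owns $O(\beta)$ indices with high probability.

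A collect operation has stages $t=0,\dots,D-1$. In stage $t$, node $u$ adds together the values it holds for each index $j$ and sends the sum through $\psi_t(u,\chi_{t+1}(j))$. Suppose that it holds $s'$ distinct indices. They are independent of $\chi_{t+1}$, so each channel carries $O(s'/\beta+L)$ messages with high probability. A node has $O(\beta)$ incoming channels at this level, and so the largest list grows from $s'$ to at most $O(s'+\beta L)$. As $D$ is constant, all stages take $\tilde O((s+\beta)/\phi)$ rounds.

Each cell then sums the values for its $O(\beta)$ indices along its tree, which takes $\tilde O(\beta^2/\phi)$ rounds. A look-up sends its requests in the same way and returns the answers along the reversed routes, copying an answer wherever requests were merged. □
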